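# Real-valued multiple-instance learning with restricted shift queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Dooly, Goldman and Kwek showed that a target point in $\mathbb R^n$ can be learned from $O(n)$ multiple-instance membership queries, each of which shifts a given bag of $r$ points by a vector of the learner's choice. In the motivating application, only some shifts correspond to real molecules. We study the same oracle, with exact labels, when shifts must come from an arbitrary finite set known to the learner. We prove that finding the available shift closest to the target takes $n^{(1+o(1))\log_2 r}$ queries in the worst case, when $n,r\to\infty$ and $\log r=n^{o(1)}$. The lower bound holds for randomized learners. The upper bound is deterministic and independent of the number of available shifts; it does not bound running time. For $r=n$, superpolynomially many queries are needed even for a constant-factor approximation. Learning the labels of all available shifts takes $2^{\Theta(r+\log r\log n)}$ queries when $3\le r\le n/2$.

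*Keywords:* Learning theory; Multiple-instance learning; Membership queries; Lower bounds

## 1. Introduction

In *multiple-instance* (MI) learning, a label is attached to a whole set of points, called a *bag*. Dietterich et al. [7] introduced the model for predicting drug activity. There a bag lists the shapes that a molecule can assume, and the molecule binds as well as its best shape does. In the real-valued model of Dooly, Goldman and Kwek [9], the ideal shape is an unknown point $t\in\mathbb R^n$, and the label of a bag is its distance from $t$.

Dooly et al. modeled a laboratory experiment by a *multiple-instance membership query* (MI-MQ). An adversary supplies one bag $b$, and the learner may request the label of any translate $b+v$. Their algorithm finds $t$ from the label of $b$ and $3n$ further queries, however many points the bag contains. They also observed that only a limited collection of bags can be realized by drugs, and asked for query models that better reflect such constraints.

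We determine how much of their result survives when the shift $v$ must belong to a given finite set $A$. Since the available labels may no longer determine $t$, we consider two goals: finding the best available molecule, and learning the labels of all available molecules. For a bag with one point the restriction is harmless, since $n+1$ queries achieve both goals for every $A$. For bags with $r\ge3$ points we prove the following. Throughout, $\log$ has base two.

- Finding a best shift can require $\lceil n/s\rceil^s-1$ queries, where $s=\lfloor\log(r-1)\rfloor<n$ (Theorem 2). It never requires more than $3r^2n^{\log r}$ (Theorem 7). For example, with 17 points the worst case lies between $\Omega(n^4)$ and $O(n^{4.09})$. With $n$ points it is $n^{(1+o(1))\log n}$.
- For $\log^2n\le r\le n$, every constant-factor approximation requires $n^{\Omega(\log r/\log\log n)}$ queries in the worst case. This holds even when the diameter of the bag is an arbitrarily small constant fraction of the gap between the best label and a typical label (Theorem 3).
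- For $n\ge2r$, learning all labels can require $\binom r{\lfloor r/2\rfloor}-1$ queries (Theorem 4). It never requires more than $r^22^rn^{\log r}$ (Theorem 7).

Thus no algorithm with a number of queries polynomial in $n$ and $r$ extends to arbitrary sets of available shifts. When $r=n/2$, finding the best molecule has quasi-polynomial cost, while learning all labels has exponential cost.

## 2. The multiple-instance model with restricted shifts

The learner knows a bag $b=\{p_1,\dots,p_r\}\subset\mathbb R^n$ and a nonempty finite set $A\subset\mathbb R^n$. The target $t\in\mathbb R^n$ is unknown. A query names a shift $v\in A$ and receives the exact label

$$\ell_t(v)=\min_{1\le i\le r}\|t-(p_i+v)\|,$$

where the norm is Euclidean. Apart from the requirement $v\in A$, this is the oracle of [9]. Queries may be adaptive, and we count only their number.

A *best shift* is a minimizer of $\ell_t$ on $A$. Let $Q_{\rm best}(n,r)$ be the least number of queries with which a deterministic learner can always find one, over all bags of at most $r$ points, all sets $A$ and all targets. Define $Q_{\rm all}(n,r)$ in the same way for the task of outputting $\ell_t(v)$ for every $v\in A$. Clearly $Q_{\rm best}\le Q_{\rm all}$. Whenever the available labels determine the target, the second task is the exact learning task of [9].

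It matters that the available bags are translates of one another. To see this, we adapt a standard example from active learning [5]. Take distinct points $x_1,\dots,x_N$ on the unit circle and the bags $\{0,\beta x_j\}$, with $\beta<2$ sufficiently close to 2. The target $x_i$ gives bag $i$ the label $\beta-1$ and every other bag the label 1. For unrelated bags, therefore, the number of queries is unbounded even when $n=r=2$.

## 3. Prior work

The closest work is that of Dooly et al. [9]. Their algorithm moves the bag so far along an axis that an extreme point must be closest to the target. They also sketch an approach that uses very small shifts. A general set $A$ permits neither. Their NP-completeness and DNF-hardness results concern computation from given examples, and do not bound the number of queries. We know of no earlier bounds for the MI-MQ with an arbitrary finite set of available shifts.

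Sabato and Tishby [15] bounded the sample complexity of passive MI learning. Settles et al. [16] studied active MI learning in which individual points are labeled on request. Outside MI learning, the gap between querying arbitrary points and querying a given pool is well known; see Dasgupta [5] and, for recent results on halfspaces, Sharma [17].

Finding a best shift is a noiseless bandit problem. Amin et al. [2] introduced a general complexity measure for such problems. Du et al. [10] and Lattimore et al. [13] proved exponential lower bounds for linear functions with an arbitrary small perturbation. Dong et al. [8] did so for rewards given by simple neural networks. After a transformation, our labels are a linear function plus a maximum of $r$ affine functions with *known* slopes. Theorem 7 shows that exponential lower bounds for optimization do not carry over to this class when $r$ is polynomial in $n$.

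We use several existing ideas. Lemma 1 is the usual adversary argument for membership queries [3]. Theorem 2 combines the classical embeddings of an $L_1$ grid into a Boolean cube and into $L_\infty$ [6]. Theorem 3 uses tensor powers to shrink inner products, as in [1], and a random covering like that for disjointness of small sets [12]. Our recursion is inspired by the rank-halving argument of Nisan and Wigderson [14]. Its partitions are power diagrams (compare [4]), which we balance by a fixed-point argument of the kind used in fair division [18].

## 4. Results for restricted shift queries

### 4.1. Negative results

Each of our constructions makes every query return the same label for almost all targets in a finite set. The resulting bounds hold even if the learner is told this set.

**Lemma 1.** *Let $T$ be a finite set of targets and let $y$ be a number. Suppose that, for each $v\in A$, at most a fraction $\delta$ of the targets $t\in T$ satisfy $\ell_t(v)\ne y$. For a uniformly random $t\in T$, a randomized learner that makes at most $Q$ queries outputs a shift with label different from $y$ with probability at most $(Q+1)\delta$.*

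**Proof.** Fix the learner's random choices and answer every query with $y$. Its queries and output involve at most $Q+1$ shifts. With probability at least $1-(Q+1)\delta$, the target labels all of them $y$. In that case the real run coincides with this one, and the output has label $y$. □

**Theorem 2.** *Let $r\ge3$, $s=\lfloor\log(r-1)\rfloor$ and $n>s$. Then*

$$Q_{\rm best}(n,r)\ge\lceil n/s\rceil^s-1.$$

*A randomized learner with success probability at least $1/2$ needs at least $\frac12\lceil n/s\rceil^s-1$ queries. Both bounds hold with the target and all available shifts in $\{0,1\}^n$.*

**Proof.** Let $q=\lceil n/s\rceil$ and $m=s(q-1)$, so that $1\le m\le n-1$. Divide the first $m$ coordinates into $s$ blocks of length $q-1$. Coordinates that we do not specify are zero.

For $a\in\{0,\dots,q-1\}^s$, let block $j$ of $v_a$ consist of $a_j$ ones followed by zeros. These $q^s$ vectors form both $A$ and $T$.

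For each $\sigma\in\{-1,1\}^s$, the bag contains the point $p_\sigma$ whose coordinates in block $j$ all equal $\sigma_j/2$. It also contains a point $p_0$ whose last coordinate is $\sqrt{m-1}/2$. The bag has $2^s+1\le r$ points.

Consider the target $v_c$ and the shift $v_a$. Since $v_c-v_a$ has integer coordinates,

$$\|v_c-v_a-p_\sigma\|^2\ge m/4\qquad\text{for every }\sigma.$$

Choose $\sigma_j=1$ if $c_j\ge a_j$, and $\sigma_j=-1$ otherwise. Every entry in block $j$ of $v_c-v_a$ is then $0$ or $\sigma_j$, so equality holds for this $\sigma$.

For example, take $s=2$, $q=4$, $c=(2,1)$ and $a=(1,3)$. The first six coordinates of $v_c-v_a$ are $(0,1,0;\,0,-1,-1)$. Each differs by exactly $1/2$ from the corresponding coordinate of $p_{(1,-1)}$.

For the remaining point of the bag,

$$\|v_c-v_a-p_0\|^2=\sum_{j=1}^s|c_j-a_j|+\frac{m-1}4.$$

Hence the squared label is $m/4$ when $a\ne c$ and $(m-1)/4$ when $a=c$. The unique best shift is $v_c$, and Lemma 1 applies with $\delta=q^{-s}$. □

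In this construction the best shift is only slightly better than the others. We next show that a superpolynomial bound persists when the best shift is much better and the bag has small diameter.

**Theorem 3.** *Fix $0<\eta<1$. Let $n$ be sufficiently large and let $\log^2n\le r\le n$. There are a bag of at most $r$ points with diameter at most $\eta$, a finite set of shifts, and a finite set of targets, all in the unit ball of $\mathbb R^n$, with the following properties.*

1. *For every one of these targets, some available shift has label at most $\eta$.*
2. *A randomized learner that finds a shift with label less than 1, with probability at least $1/2$ for each of these targets, needs at least $n^{\log r/(200\log\log n)}$ queries.*

**Proof.** Set

$$s=\left\lfloor\frac{\log r}{16}\right\rfloor,\qquad k=\lceil2\log\log n\rceil,\qquad q=\lfloor n^{1/(2k)}\rfloor,\qquad m=\lceil64\ln q\rceil.$$

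Shifts and targets are indexed by words in $\{1,\dots,q\}^s$. Let $z(a,c)$ be the number of positions where the words $a$ and $c$ agree. We first make most pairs of words nearly orthogonal, and then use the bag to cancel their remaining inner products exactly.

Let $x(a)\in\mathbb R^{sq}$ have the value $1/\sqrt s$ at the coordinates $(j,a_j)$ and zero elsewhere. Its tensor power $\tau(a)=x(a)^{\otimes k}$ is a unit vector, and

$$\tau(a)\cdot\tau(c)=\phi(z(a,c)),\qquad\text{where }\phi(z)=(z/s)^k.$$

On $[0,s/2]$ the function $\phi$ is increasing, with slope at most $L=k2^{1-k}/s$.

Next choose $q$ codewords in $\{-1,1\}^m$ such that every ordered pair of different codewords has at least $m/8$ positions where the first is $1$ and the second is $-1$. Such a choice exists: by Hoeffding's inequality, a given pair of random codewords fails with probability at most $\exp(-m/32)\le q^{-2}$. Let $\mu(a)\in\{-1,1\}^{sm}$ be the concatenation of the codewords for $a_1,\dots,a_s$.

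A *test* is a vector $w\in\{0,1\}^{sm}$ with at most one 1 in each of its $s$ blocks. Let $e(w)$ be its number of empty blocks, and define

$$D(w,a,c)=s-e(w)-\tfrac12\,w\cdot(\mu(c)-\mu(a)).$$

Each nonempty block $j$ contributes 0, 1 or 2 to $D$, and contributes 1 if $a_j=c_j$. Therefore

$$D(w,a,c)\ge\max\{0,\ z(a,c)-e(w)\}.\tag{1}$$

Say that $w$ *certifies* $(a,c)$ if $e(w)=z(a,c)$ and $D(w,a,c)=0$.

Draw a test by independently leaving each block empty with probability $1/2$, and otherwise placing its 1 uniformly. It certifies $(a,c)$ if it leaves the agreeing blocks empty and, in every other block, selects a position where $\mu(c)$ is $1$ and $\mu(a)$ is $-1$. This has probability at least $16^{-s}\ge r^{-1/4}$. The probability that $r$ independent tests leave some pair uncertified is thus at most $q^{2s}\exp(-r^{3/4})$. This is less than 1, since

$$2s\ln q\le\tfrac18\log r\log n\le\tfrac18\sqrt r\log r<r^{3/4}.$$

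Fix $r$ tests that certify all pairs, and keep those with $e(w)\le s/2$. They certify every pair with $z(a,c)\le s/2$.

Put $\lambda=\sqrt{L/2}$ and $\rho_w=\sqrt{2\phi(e(w))+L(s-e(w))}$. The targets, the shifts, and the points of the bag (one for each retained test) are

$$\begin{aligned}
t_c&=(\tau(c),\ \lambda\mu(c),\ 0,\ 0),\\
v_a&=(\tau(a),\ 0,\ \lambda\mu(a),\ 0),\\
p_w&=(0,\ \lambda w,\ \lambda w,\ \rho_w).
\end{aligned}$$

They use $(sq)^k+2sm+1\le n^{1/2+o(1)}$ coordinates, so they fit in $\mathbb R^n$. Let $\Delta=\sqrt{2+Lsm}$. Omitting the arguments of $z$, $e$ and $D$, we have

$$\begin{aligned}
\|t_c-v_a-p_w\|^2&=2-2\phi(z)+\lambda^2\bigl(2sm-2(s-e)+4D\bigr)+\rho_w^2\\
&=\Delta^2+2\bigl(\phi(e)+LD-\phi(z)\bigr).
\end{aligned}\tag{2}$$

Suppose that $z\le s/2$. By (1) and the bound on the slope of $\phi$, the last term of (2) is nonnegative. It is zero for a certifying test. Hence the label is exactly $\Delta$.

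Suppose instead that $a=c$. Then $z=s$ and $D=s-e$. Since $2\phi(e)\le2^{1-k}\le Ls$, Eq. (2) shows that the squared label is at most $Ls(m+3)$.

We also have $\|p_w\|^2\le3Ls$ and $\|t_c\|^2=\|v_a\|^2=\Delta^2/2$. Our choice of $k$ gives $Ls(m+3)\to0$ as $n\to\infty$. Now divide all vectors by $\Delta\ge1$. For large $n$ they lie in the unit ball, the bag has diameter at most $\eta$, and the first property holds.

After this scaling, every pair with $z\le s/2$ has label 1. For fixed $a$ and uniformly random $c$,

$$\Pr[z(a,c)>s/2]\le\delta,\qquad\text{where }\delta=2^sq^{-s/2}.$$

Finally,

$$\log\frac1\delta=\frac s2(\log q-2)=(1-o(1))\frac{\log r\log n}{128\log\log n}.$$

Lemma 1 requires at least $1/(2\delta)-1$ queries, which gives the second property. □

Learning all labels can be much harder than finding a best shift, because a single *bad* shift is easier to hide.

**Theorem 4.** *Let $r\ge2$, $n\ge2r$ and $N=\binom r{\lfloor r/2\rfloor}$. Then $Q_{\rm all}(n,r)\ge N-1$. A randomized learner with success probability at least $1/2$ needs at least $N/2-1$ queries.*

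**Proof.** Work in $\mathbb R^r\times\mathbb R^r$. Let $p_i=(e_i,e_i)$, where $e_i$ is the $i$th standard basis vector. For subsets $S,U\subset\{1,\dots,r\}$ of size $k=\lfloor r/2\rfloor$, take the target $t_S=(\mathbf 1_S,0)$ and the shift $v_U=(0,\mathbf 1_U)$. Then

$$\|t_S-v_U-p_i\|^2=2k+2-2\cdot\mathbf 1_S(i)+2\cdot\mathbf 1_U(i).$$

If $S\ne U$, some $i$ belongs to $S\setminus U$, so the squared label is $2k$. If $S=U$, it is $2k+2$. A learner that knows all labels can name the exceptional shift, so Lemma 1 applies with $\delta=1/N$. □

In Theorems 2 and 4, different targets in $T$ produce different labelings. These bounds therefore also apply to identifying a target promised to lie in $T$, even though the available labels determine it.

### 4.2. Our positive result

We now show that the exponent in Theorem 2 is nearly optimal. A natural approach is to query a shift and branch on which of the $r$ points was closest. Each branch gains one equation for the target, so this gives about $r^n$ branches. Our algorithm instead halves the dimension each time it branches.

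We first rewrite the labels. For $F(v)=-\frac12\ell_t(v)^2$, expanding the square gives

$$F(v)=t\cdot v+\max_i\bigl(u_i(v)+\theta_i\bigr),\tag{3}$$

where $u_i(v)=-p_i\cdot v-\frac12\|v\|^2$ is known and $\theta_i=-\frac12\|t-p_i\|^2$ is an unknown constant. A query reveals one value of $F$, and the best shifts are its maximizers.

For the recursion, define a *problem* $(A,u,H)$ to consist of a nonempty finite set $A$, known real functions $u=(u_1,\dots,u_r)$ on $A$, and a known linear space $H$ of real functions on $A$ that contains the constants. Its *dimension* is $d=\dim H-1$. We say that $F$ *fits* the problem if

$$F=h+\max_i(u_i+\theta_i)\qquad\text{for some }h\in H\text{ and }\theta\in\mathbb R^r.$$

By (3), the true $F$ fits a problem of dimension at most $n$, in which $H$ consists of the affine functions restricted to $A$.

Some recursive calls will receive problems that $F$ does not fit. Such calls may return a wrong answer, but they must respect the same query bound. We begin with dimension zero.

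**Lemma 5.** *Let $r\ge2$. For a problem of dimension zero, there is a procedure that returns a point of $A$ after at most $r$ queries, and one that returns a function on $A$ after at most $r2^{r-1}$ queries. If $F$ fits the problem, they return a maximizer of $F$ and the function $F$, respectively.*

**Proof.** If $F$ fits, we can absorb the constant $h$ into $\theta$ and write $F=\max_i(u_i+\theta_i)$.

The first procedure queries one maximizer of each $u_i$ and returns the queried point with the largest value. It is correct because $\max_AF=\max_i(\max_Au_i+\theta_i)$.

The second procedure queries an arbitrary point and thereafter maintains the estimates

$$\hat\theta_i=\min\{F(a)-u_i(a):a\text{ has been queried}\}.$$

It processes all nonempty proper subsets $K\subset\{1,\dots,r\}$ in order of nondecreasing size. At the start of the step for $K$, it fixes the function

$$G_K=\max_{j\in K}(u_j+\hat\theta_j).$$

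Then, for each $i\notin K$, it queries a point $a_i$ that minimizes $G_K-u_i$. At the end it returns $\hat F=\max_i(u_i+\hat\theta_i)$. It makes $1+r(2^{r-1}-1)\le r2^{r-1}$ queries.

Suppose that $F$ fits. The estimates never increase and always satisfy $\hat\theta_i\ge\theta_i$, so $\hat F\ge F$. Call $i$ *settled* once $\hat\theta_i=\theta_i$. A query settles every index that attains the maximum at that point. In particular, the first query settles some index.

Let $K$ be a largest processed set whose indices were all settled at the start of its step. Then $G_K\le F$. There are two cases.

Suppose that $F(a_i)>G_K(a_i)$ for some $i\notin K$. That query settles an index $j\notin K$. If $K\cup\{j\}$ were a proper subset, it would be processed later and would contradict the choice of $K$. Hence all indices are settled, and $\hat F=F$.

Otherwise, for every $i\notin K$, the final estimate satisfies

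$$\hat\theta_i\le G_K(a_i)-u_i(a_i)=\min_A(G_K-u_i).$$

Thus $u_i+\hat\theta_i\le G_K$ throughout $A$. It follows that $F\le\hat F=G_K\le F$. □

The next lemma lets us reduce either the dimension of the shifts or the dimension of our uncertainty about the target. For $C\subseteq A$, let $\operatorname{rank}C=\dim(H|_C)-1$. The empty set has rank $-1$. In the initial problem, the rank of $C$ is its affine dimension.

We use the theorem of Knaster, Kuratowski and Mazurkiewicz [11] in the following form. Let $\Sigma=\{w\in\mathbb R^r:w_i\ge0,\ \sum_iw_i=1\}$, and let $W_1,\dots,W_r$ be closed subsets of $\Sigma$. If each $w\in\Sigma$ belongs to some $W_i$ with $w_i>0$, then $\bigcap_iW_i$ is nonempty.

**Lemma 6.** *For every problem $(A,u,H)$ and integer $k\ge1$, there are sets $C_1,\dots,C_r\subseteq A$, depending only on the problem and $k$, for which one of the following holds.*

*(i) The sets cover $A$, and each has rank less than $k$.*

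*(ii) Each set has rank at least $k$. Moreover, for every $\theta\in\mathbb R^r$ there is an index $i$ such that $u_i+\theta_i=\max_j(u_j+\theta_j)$ throughout $C_i$.*

**Proof.** For $w\in\Sigma$, define

$$C_i(w)=\{a\in A:\ w_i\exp(u_i(a))\ge w_j\exp(u_j(a))\text{ for all }j\}.$$

These sets cover $A$, and $C_i(w)$ is empty when $w_i=0$. Let

$$W_i=\{w\in\Sigma:\operatorname{rank}C_i(w)\ge k\}.$$

This set is closed, since it is the union, over the finitely many $C\subseteq A$ of rank at least $k$, of the closed sets $\{w:C\subseteq C_i(w)\}$.

If some $w$ lies in no $W_i$, then the sets $C_i(w)$ satisfy (i). Otherwise each $w$ lies in some $W_i$, and necessarily $w_i>0$. The theorem above then gives a point $w\in\bigcap_iW_i$, all of whose coordinates are positive. Take $C_i=C_i(w)$.

Given $\theta$, choose $i$ to maximize $\theta_i-\ln w_i$. For $a\in C_i$ and every $j$,

$$\begin{aligned}
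u_i(a)+\theta_i&=(u_i(a)+\ln w_i)+(\theta_i-\ln w_i)\\
&\ge(u_j(a)+\ln w_j)+(\theta_j-\ln w_j)=u_j(a)+\theta_j.
\end{aligned}$$

This proves (ii). □

For the initial problem, case (ii) says that some point $p_i$ is closest to the target for *all* shifts in $C_i$. A single guess of $i$ therefore yields many equations. The procedure Find_Best in Fig. 1 uses this observation.

```
Procedure Find_Best(A, u, H)
    Let d = dim H − 1
    If d = 0, return the result of the first procedure of Lemma 5
    Let k = ⌈d/2⌉ and take C_1, ..., C_r from Lemma 6
    In case (i), for each nonempty C_i
        Call Find_Best on the problem restricted to C_i
    In case (ii), for i = 1, ..., r
        Choose B_i ⊆ C_i with k + 1 points and rank k
        Query every point of B_i
        Choose h_i in H with h_i = F − u_i on B_i
        Let H_i = { g in H : g is constant on B_i }
        Call Find_Best(A, (u_1 + h_i, ..., u_r + h_i), H_i)
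    Query the returned points and return one with the largest value of F
```

Fig. 1. The procedure Find_Best.

The procedure Find_All has the same recursion, but uses the second procedure of Lemma 5 and returns functions. In case (i), it labels each point using the first $C_i$ that contains it. In case (ii), it receives $r$ candidate functions. While two remaining candidates differ, it queries a point where they disagree and discards one of the two that is wrong there. It then returns a remaining candidate.

**Theorem 7.** *For $r\ge3$ and $n\ge1$,*

$$Q_{\rm best}(n,r)\le3r^2n^{\log r}\qquad\text{and}\qquad Q_{\rm all}(n,r)\le r^22^rn^{\log r}.$$

**Proof.** We first check that the recursion is well defined whether or not $F$ fits. In case (i), each subproblem has dimension at most $k-1\le\lfloor d/2\rfloor$. In case (ii), $\dim(H|_{C_i})\ge k+1$, so $C_i$ contains $k+1$ points whose evaluation functionals on $H$ are independent. These form $B_i$. Restriction maps $H$ onto the space of all functions on $B_i$. Hence $h_i$ exists, and $H_i$ has codimension $k$ in $H$ and contains the constants. The subproblem therefore has dimension $d-k=\lfloor d/2\rfloor$.

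We prove correctness by induction on $d$, with Lemma 5 as the base case. Suppose that $F=h+\max_j(u_j+\theta_j)$ with $h\in H$.

In case (i), the restriction of $F$ fits every subproblem. Since the sets $C_i$ cover $A$, both procedures return correct answers.

In case (ii), let $i$ be the index given by Lemma 6 for $\theta$. On $B_i$ we have $F=h+u_i+\theta_i$, so $h-h_i$ equals the constant $-\theta_i$ there. Thus $h-h_i\in H_i$, and

$$F=(h-h_i)+\max_j\bigl((u_j+h_i)+\theta_j\bigr).$$

So $F$ fits the $i$th subproblem, and that call is correct. Find_Best then has a maximizer among its returned points, and selects one. Find_All has $F$ among its candidates and never discards it.

It remains to count queries. For either procedure, let $N_j$ be the largest number of queries on a problem of dimension less than $2^j$, whether or not $F$ fits. Outside its recursive calls, a call of positive dimension makes at most $r(k+1)+r$ queries, where $k\le2^{j-1}$. Therefore

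$$N_j\le rN_{j-1}+r(2^{j-1}+2).$$

Dividing by $r^j$ and using $r\ge3$ gives

$$\frac{N_j}{r^j}\le N_0+\sum_{l\ge0}\frac{2^l+2}{3^l}=N_0+6.$$

Take $j=\lfloor\log n\rfloor+1$, so that $r^j\le r\,n^{\log r}$. By Lemma 5, $N_0+6\le3r$ for Find_Best and $N_0+6\le r2^r$ for Find_All. □

**Corollary 8.**

1. *For each fixed $r\ge3$, both $Q_{\rm best}(n,r)$ and $Q_{\rm all}(n,r)$ are $\Omega(n^{\lfloor\log(r-1)\rfloor})$ and $O(n^{\log r})$.*
2. *If $n,r\to\infty$ and $\log r=n^{o(1)}$, then $Q_{\rm best}(n,r)=n^{(1+o(1))\log r}$.*
3. *For $3\le r\le n/2$, we have $\log Q_{\rm all}(n,r)=\Theta(r+\log r\log n)$.*

**Proof.** The first statement follows from Theorems 2 and 7 and $Q_{\rm best}\le Q_{\rm all}$. For the second, the parameter of Theorem 2 satisfies $s=(1-o(1))\log r$ and $\log s=o(\log n)$, while $3r^2=n^{o(\log r)}$. For the third, Theorem 7 gives the upper bound. Theorems 2 and 4 show that $\log Q_{\rm all}$ is both $\Omega(\log r\log n)$ and $\Omega(r)$. □

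## 5. Concluding remarks

The linear query bound of Dooly et al. depends on the freedom to choose shifts. With an arbitrary finite set of available shifts, each doubling of the bag size raises the exponent of $n$ by about one. The common shape of the bags still gives a bound independent of the number of available molecules, which is impossible for unrelated bags.

Several questions remain. For fixed $r$, our two exponents differ by $\log(1+2^{-s})$ when $r=2^s+1$, but by 1 when $r$ is a power of two. What is the exact exponent? Can the factor $\log\log n$ in Theorem 3 be removed? Finally, our partition comes from a fixed-point theorem. Can the query bound of Theorem 7 be achieved in time polynomial in that bound and $|A|$?
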